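# Exact Error Exponents and Finite-Sample Guarantees for Online Risk Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logistic regression fitted to stored simulation output can classify a portfolio as safe or dangerous in real time. Jiang, Hong, and Nelson showed that, if the logistic model is correct and the predictors are light-tailed, the misclassification probability decays at some exponential rate in the number $n$ of sample paths. We keep the correct-model assumption and remove all moment conditions. For $d$ linearly independent predictors and a state that is off the risk threshold, we give a formula for the exact exponent $c^*$. We also prove that the misclassification probability is at most $2^{d-1}\binom{2n+d}{d-1}e^{-(n-d+1)c^*}$ for every $n\ge d$. The degree of the prefactor is optimal in the worst case, and no classifier that is consistent for all predictor distributions has a larger exponent. Lasso with a vanishing penalty has the same exponent. If the true log-odds are integrable, stratified simulation approaches the best exponent available when the predictor distribution is known.

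**Keywords:** simulation analytics • logistic regression • large deviations • lasso • heavy tails • stratified sampling

## 1. Introduction

Portfolio risk changes with the market, and there is rarely time to repeat a nested simulation after each move. Jiang et al. (2019), henceforth JHN, addressed this difficulty by reusing the paths of one offline study. They regress the indicator of a large terminal loss on functions of the simulated risk factors. They then evaluate the fitted logistic model at the observed state and raise an alarm if the result exceeds a threshold $\alpha$.

The main guarantee for this procedure is Theorem 2 of JHN. It assumes that the logistic model is correct, that the Fisher information exists and is positive definite, and that every predictor has a finite exponential moment. It concludes that the misclassification probability has an asymptotic decay exponent of at least some $c_0>0$. Their Theorem 5 does the same for lasso.

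These theorems do not identify the exponent or bound the error at a given sample size. The moment condition also excludes lognormal predictors, which JHN use in their experiments. Taking logarithms, as they suggest, restores the condition but changes the regression model.

In this paper, we assume only that the logistic model is correct and that the predictors are linearly independent. Let $D(q\|p)$ be the Kullback–Leibler divergence between Bernoulli laws, $g(X,\beta)$ the logistic probability, and $\beta_0$ the true coefficient. For an observed state $x_r\ne0$ that is off the threshold, we show that the exact exponent is

$$
c^*=\inf_{\beta:\ g(x_r,\beta)=\alpha}\ -\log \mathrm E\exp\{-D(g(X,\beta)\,\|\,g(X,\beta_0))\}.
$$

We strengthen this statement in three ways.

First, the exact exponent appears in a bound that holds for every $n\ge d$. Its prefactor depends only on $n$ and $d$. Neither the exponent nor the worst-case degree of the prefactor can be improved.

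Second, the bound extends to lasso with a data-dependent tuning parameter below a deterministic cap. It also holds simultaneously over all later sample sizes.

Third, we quantify the value of knowing the simulation model. No classifier that is consistent for every predictor distribution can beat $c^*$ with independent replications. Stratified replications can, and we find their limiting exponent when the true log-odds are integrable.

### 1.1. Literature Review

Three bodies of work bear on our results. The first is simulation-based risk measurement, including nested simulation (Gordy and Juneja 2010), regression methods (Broadie et al. 2015), and simulation analytics (Nelson 2016). The monitoring problem and the classifiers studied here are those of JHN.

The second is large deviations of estimators. Joutard (2004) and Arcones (2006) give asymptotic results for general M-estimators under regularity conditions. Our rate function is the usual variational rate for an estimating equation, which has a closed form in this model. The change-of-measure bound on attainable exponents goes back to Bahadur (see Bahadur 1967). Kester and Kallenberg (1986) showed that maximum likelihood (ML) attains it in exponential families with convex parameter spaces, and that it is generally unattainable in curved families. Theorem 3 is a counterpart of their positive result when the predictor distribution is unrestricted.

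The third is finite-sample likelihood theory. Wong and Shen (1995) give general exponential inequalities that do not identify exact exponents. Chardon et al. (2024) obtain logistic risk bounds that are sharp up to constants for Gaussian predictors. They extend these to light-tailed predictors under margin conditions. Qian et al. (2024) give regret and risk bounds with no conditions on the predictors, for mixture predictors rather than ML.

The closest finite-sample result is that of Chardon et al. (2026). Using Shtarkov (1987) sums and hyperplane arrangements, they show that the maximized likelihood ratio has mean at most $\sum_{j\le d}\binom nj$ for every fixed design. That bound does not by itself give the exponent under random predictors, because one must still average a supremum over $\beta$ without exponential loss. Our Lemma A.2 is a weighted, random-design relative of their bound that does so. Its proof adapts the counting argument of Clarkson and Shor (1989), also used in scenario optimization (Calafiore and Campi 2006). To our knowledge, no earlier finite-sample bound attains the exact exponent for every predictor distribution.

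Section 2 states the problem, and Section 3 gives the main results. Sections 4–6 treat lasso, additional simulation, and stratification. Section 7 gives an example, and Section 8 concludes. Proofs are in the appendix.

## 2. Problem Statement

Let $S(t)$, $0\le t\le T$, be a Markov process of risk factors. Let $Y$ be the indicator that the portfolio loss at time $T$ reaches a given level. Fix a monitoring time $u\in(0,T)$, and let $X\in\Re^d$ be a vector of basis functions of $S(u)$, with distribution $\mu$. An offline study supplies observations $(X_i,Y_i)$, $i=1,\dots,n$. As in JHN, terminal losses are taken to be evaluated without error.

At time $u$, the market reveals the value $x_r$ of the predictors. We treat it as fixed and assume throughout that $x_r\neq0$, which is automatic if there is an intercept. Risk estimation seeks an estimate $\hat p$ of the conditional exceedance probability $p$. Risk classification uses a threshold $\alpha\in(0,1)$ and reports $\hat I=1\{\hat p\le\alpha\}$ in place of the true label $I=1\{p\le\alpha\}$.

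## 3. Logistic Regression

### 3.1. Model, Estimator, and Rate Function

Let $\sigma(t)=1/(1+e^{-t})$ and $g(x,\beta)=\sigma(\beta^\top x)$. We use two assumptions.

**Assumption 1.** *The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $\Pr\{Y=1\mid X\}=g(X,\beta_0)$ for some $\beta_0\in\Re^d$.*

**Assumption 2.** *$\Pr\{v^\top X\ne0\}>0$ for every nonzero $v\in\Re^d$.*

Assumption 1 is the model assumption of JHN, under which $p=g(x_r,\beta_0)$. Assumption 2 follows from their condition on the Fisher information, and it involves no moments.

The ML estimator $\hat\beta_n$ maximizes

$$
L_n(\beta)=\frac1n\sum_{i=1}^n\left\{Y_i\beta^\top X_i-\log\left(1+e^{\beta^\top X_i}\right)\right\},
$$

and $\hat p=g(x_r,\hat\beta_n)$. A maximizer may fail to exist or to be unique. We therefore allow $\hat p$ to be any limit point of $g(x_r,\beta^{(m)})$ along a maximizing sequence $\beta^{(m)}$. Our results hold for every measurable choice.

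For an open set $G\subsetneq\Re^d$, define the deviation event

$$
\mathcal D_n(G)=\Big\{\sup_{\beta\notin G}L_n(\beta)=\sup_{\beta\in\Re^d}L_n(\beta)\Big\}.
$$

When there is a unique maximizer, this event occurs exactly when $\hat\beta_n\notin G$.

Let $D(q\|p)=q\log(q/p)+(1-q)\log\{(1-q)/(1-p)\}$, and define

$$
h_\beta(x)=D\big(g(x,\beta)\,\|\,g(x,\beta_0)\big),\qquad R(\beta)=-\log\mathrm E\,e^{-h_\beta(X)}. \tag{1}
$$

The variable inside the expectation lies in $(0,1]$, whatever the tails of $X$. All our prefactors have the form

$$
C_{n,k}=2^k\binom{2n+k+1}{k}.
$$

### 3.2. Online Risk Estimation

The first theorem sharpens Theorem 1 of JHN and the estimation part of their Theorem 2.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $G\subsetneq\Re^d$ be an open convex set containing $\beta_0$, and let $c(G)=\inf_{\beta\notin G}R(\beta)$. Then $0<c(G)<\infty$,*

$$
\Pr\{\mathcal D_n(G)\}\le C_{n,d}\,e^{-(n-d)c(G)}\quad\text{for all } n\ge d,
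\qquad\text{and}\qquad
\lim_{n\to\infty}-\frac1n\log\Pr\{\mathcal D_n(G)\}=c(G).
$$

*For $0<\delta<\max\{p,1-p\}$, both conclusions also hold for the event $\{|\hat p-p|>\delta\}$, with $G=\{\beta:|g(x_r,\beta)-p|<\delta\}$.*

Taking $G$ to be a ball gives the exact exponent for the error in the coefficients.

### 3.3. Online Risk Classification

The coefficients that place $x_r$ on the threshold form the hyperplane $H=\{\beta:g(x_r,\beta)=\alpha\}$. Let

$$
c^*=\inf_{\beta\in H}R(\beta).
$$

The following is our main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $p\ne\alpha$. Then $0<c^*<\infty$ and, for all $n\ge d$,*

$$
\Pr\{\hat I\ne I\}\le 2^{d-1}\binom{2n+d}{d-1}\,e^{-(n-d+1)c^*}. \tag{2}
$$

*Moreover,*

$$
\lim_{n\to\infty}-\frac1n\log\Pr\{\hat I\ne I\}=c^*. \tag{3}
$$

Theorem 2 covers lognormal predictors, their powers, and predictors with no finite mean. Formula (1) also explains how errors arise. The simulated labels mimic a wrong coefficient $\beta$, while the simulated states follow the law proportional to $e^{-h_\beta}\mu$. That law avoids the states at which $\beta$ would be exposed.

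**Remark 1.** One bound can cover many states. Let $\mathcal X$ be a nonempty set of nonzero states off the threshold, and suppose that $c_{\mathcal X}=\inf_{x\in\mathcal X}c^*(x)>0$. Let $G$ be the interior of the intersection of their correct-classification half-spaces. Continuity of $R$ gives $c(G)=c_{\mathcal X}$, and an error at any state in $\mathcal X$ implies $\mathcal D_n(G)$ (see Section A.3). Thus, all states in $\mathcal X$ are classified correctly with probability at least $1-C_{n,d}e^{-(n-d)c_{\mathcal X}}$.

We next ask whether (2) can be improved, starting with the exponent.

**Theorem 3.** *Let $\tilde I_n$ be any classifier whose error probability tends to zero for every pair $(\mu,\beta_0)$ satisfying the conditions of Theorem 2. Then, for every such pair,*

$$
\limsup_{n\to\infty}-\frac1n\log\Pr\{\tilde I_n\ne I\}\le c^*.
$$

The ML classifier is therefore optimal at all such pairs simultaneously. The prefactor in (2) has order $n^{d-1}$ for fixed $d$, and this order is also necessary.

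**Proposition 1.** *Let $n\ge d\ge2$. Over all $(\mu,\beta_0,x_r,\alpha)$ satisfying the conditions of Theorem 2,*

$$
\sup\ \Pr\{\hat I\ne I\}\,e^{(n-d+1)c^*}\ \ge\ 2^{-(d-1)}\binom{n-1}{d-1}.
$$

## 4. Regularization Through Lasso

Lasso replaces $L_n$ by $F_n(\beta)=L_n(\beta)-\hat\lambda_n\|\beta\|_1$ in the definitions of $\hat p$, $\hat I$, and $\mathcal D_n(G)$. Theorems 4 and 5 of JHN concern deterministic tuning parameters, although cross-validation is used in practice. The next result allows any tuning rule that respects a deterministic cap.

**Theorem 4.** *Let $\hat\lambda_n$ be possibly data dependent, with $0\le\hat\lambda_n\le\lambda_n$ for a deterministic $\lambda_n$. Under the conditions of Theorems 1 and 2, their finite-sample bounds hold for lasso after multiplication by $\exp(n\lambda_n\|\beta_0\|_1)$. If $\lambda_n\to0$, their limits hold unchanged.*

With the scaling $\lambda_n=\lambda/n$ used in the experiments of JHN, the extra factor does not depend on $n$.

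## 5. Additional Simulation

### 5.1. Combining Batches

JHN recommend pooling the original paths with paths started later, and they justify this by an asymptotic variance comparison. Such batches have different predictor distributions but the same coefficient $\beta_0$. We can determine the exponent of the pooled classifier.

**Theorem 5.** *Suppose that the observations are independent, follow the logistic model with coefficient $\beta_0$, and form a fixed number of batches. Batch $b$ has size $n_b$, predictor distribution $\mu_b$, and rate function $R_b$ defined by (1). Suppose that $n_b/n\to w_b>0$, that $\sum_bw_b\mu_b$ satisfies Assumption 2, and that $p\ne\alpha$. Then, for ML and for lasso with $\lambda_n\to0$,*

$$
\lim_{n\to\infty}-\frac1n\log\Pr\{\hat I\ne I\}=\inf_{\beta\in H}\sum_b w_bR_b(\beta)>0.
$$

### 5.2. Adding Paths Sequentially

An analyst may instead keep adding replications from the original distribution and stop after inspecting the results. Let $\hat I_m$ be the classifier based on the first $m$ paths.

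**Theorem 6.** *Suppose that the conditions of Theorem 2 hold and $n\ge d$. Suppose that the tuning parameters at all sample sizes $m\ge n$ lie in $[0,\lambda]$, with $\lambda=0$ for ML. Then*

$$
\Pr\{\hat I_m\ne I\text{ for some }m\ge n\}\le e^{n\lambda\|\beta_0\|_1}\,C_{n,d-1}\,e^{-(n-d+1)c^*}.
$$

In particular, bound (2) survives any stopping rule that uses at least $n$ paths.

## 6. Error Reduction Through Stratification

Theorem 3 concerns classifiers that must work for every $\mu$. A simulation analyst knows $\mu$ and can prevent the distortion of the simulated states described after Theorem 2.

Let $\mathcal P$ be a finite Borel partition of $\Re^d$, and ignore its null cells. Under proportional stratification, $n_b$ predictors are drawn from $\mu(\cdot\mid A_b)$ for each cell $A_b$, with $n_b/n\to\mu(A_b)$. Each path is then continued to time $T$. Define

$$
R_{\mathcal P}(\beta)=\mathrm E\Big[-\log\mathrm E\big(e^{-h_\beta(X)}\mid\mathcal P\big)\Big],\qquad
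c_{\mathcal P}=\inf_{\beta\in H}R_{\mathcal P}(\beta),\qquad
\bar c=\inf_{\beta\in H}\mathrm E\,h_\beta(X).
$$

**Theorem 7.** *Suppose that the logistic model holds, that $\mu$ satisfies Assumption 2, and that $p\ne\alpha$.*

*(i) Under proportional stratification, the ML classifier has exact exponent $c_{\mathcal P}$, and $c^*\le c_{\mathcal P}\le\bar c$.*

*Suppose in addition that $\mathrm E|\beta_0^\top X|<\infty$.*

*(ii) If $\mathcal P_1,\mathcal P_2,\dots$ are successively finer finite partitions that generate the Borel sets, then $c_{\mathcal P_j}\uparrow\bar c$.*

*(iii) Fix $\mu$ and either independent or proportionally stratified sampling. Any classifier whose error probability tends to zero for every coefficient outside $H$ satisfies $\limsup_n-n^{-1}\log\Pr\{\text{error}\}\le\bar c$, even if it uses $\mu$.*

## 7. An Example

Let $X=(1,Z)^\top$, where $Z$ indicates a market regime of probability $w\in(0,1)$, and let $x_r=(1,1)^\top$. On $H$, the fitted probability in that regime is $\alpha$, and the fitted probability in the other regime is free. Setting the latter to its true value gives

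$$
c^*=-\log\left\{1-w+we^{-D(\alpha\|p)}\right\},\qquad \bar c=wD(\alpha\|p).
$$

With independent paths, the exponent never exceeds $-\log(1-w)$, because the simulation may miss the regime entirely. Stratifying on $Z$ attains $\bar c$. As $p\to0$, the ratio $\bar c/c^*$ tends to infinity, so the gain from stratification can be arbitrarily large.

## 8. Conclusions and Future Research

Under a correct logistic model, we have found the exact and optimal error exponent of online risk classification without moment conditions. We have also shown that it governs the error at finite sample sizes.

Three limitations remain. Our proofs use the correctness of the model in an essential way and do not cover misspecification or inner-level simulation error. Bound (2) is informative only when $nc^*$ exceeds a quantity of order $d\log(en/d)$, so sharper bounds for particular high-dimensional distributions would be useful. Finally, a union bound handles finitely many monitoring times, but continuous monitoring requires further work.

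## Appendix. Proofs

We work in the batch setting of Theorem 5, which contains Assumption 1 as the case of one batch. We write $R_w=\sum_bw_bR_b$. ML is the case $\hat\lambda_n=\lambda_n=0$, and $\mathcal D_n$ is defined using $F_n$. All suprema over $\beta$ involve continuous functions, so they are measurable.

### A.1. Preliminaries

Each $R_b$ is finite, and it is continuous by bounded convergence. It is nondecreasing along rays from $\beta_0$, because $D(q\|p)$ increases as $q$ moves away from $p$. Also, $h_\beta(x)>0$ whenever $(\beta-\beta_0)^\top x\ne0$. Assumption 2 therefore gives $R_w(\beta)>0$ for $\beta\ne\beta_0$.

If $G\subsetneq\Re^d$ is open and contains $\beta_0$, then $\inf_{G^c}R_w$ is at least the minimum of $R_w$ on a small sphere around $\beta_0$. Hence

$$
0<\inf_{G^c}R_w<\infty. \tag{4}
$$

When $p\ne\alpha$, let $G_\alpha$ be the open half-space bounded by $H$ that contains $\beta_0$. Monotonicity along rays gives $\inf_{G_\alpha^c}R_w=\inf_HR_w$.

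Let $P_\beta(y\mid x)$ be the logistic probability of the label $y$, and define

$$
\xi_\beta(x,y)=(\beta-\beta_0)^\top x\,\{y-g(x,\beta)\},\qquad
\Lambda_n(\beta)=\sum_{i=1}^n\xi_\beta(X_i,Y_i)=n(\beta-\beta_0)^\top\nabla L_n(\beta).
$$

Put $\eta=\beta^\top x$, $\eta_0=\beta_0^\top x$, and $\psi(t)=\log(1+e^t)$. Then

$$
\log\frac{P_\beta(y\mid x)}{P_{\beta_0}(y\mid x)}=y(\eta-\eta_0)-\psi(\eta)+\psi(\eta_0),
$$

and $h_\beta(x)$ is the same expression with $g(x,\beta)$ in place of $y$. Subtracting gives

$$
e^{\xi_\beta(x,y)}P_{\beta_0}(y\mid x)=e^{-h_\beta(x)}P_\beta(y\mid x)=:f_\beta(x,y)\in(0,1]. \tag{5}
$$

### A.2. Three Lemmas

The first lemma is deterministic.

**Lemma A.1.** *On $\mathcal D_n(G)$, we have $\sup_{G^c}\Lambda_n\ge-n\hat\lambda_n\|\beta_0\|_1$. On $\mathcal D_n(G_\alpha)$, the same inequality holds for $\sup_H\Lambda_n$.*

*Proof.* Suppose first that $\hat\lambda_n>0$. Because $L_n\le0$, a maximizing sequence in $G^c$ is bounded. It has a limit point $\hat\beta\in G^c$ that maximizes $F_n$. The optimality condition is $\nabla L_n(\hat\beta)=\hat\lambda_ns$, where $\|s\|_\infty\le1$ and $s^\top\hat\beta=\|\hat\beta\|_1$. Hence $\Lambda_n(\hat\beta)\ge-n\hat\lambda_n\|\beta_0\|_1$.

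Now suppose that $\hat\lambda_n=0$. Given $\epsilon>0$, choose $\beta\in G^c$ with $nL_n(\beta)\ge n\sup L_n-\epsilon$. Let $\phi(t)=nL_n(\beta+t(\beta-\beta_0))$, so that $\phi'(0)=\Lambda_n(\beta)$. Write

$$
a_i=\beta_0^\top X_i,\qquad \Delta_i=(\beta-\beta_0)^\top X_i,\qquad s_i=a_i+(1+t)\Delta_i.
$$

For $|t|\le1/2$, we have $\Delta_i^2\le8s_i^2+8a_i^2$. Because $s^2\sigma'(s)\le1$ and $\sigma'\le1/4$,

$$
|\phi''(t)|=\sum_i\Delta_i^2\sigma'(s_i)\le K:=\sum_i(8+2a_i^2).
$$

The constant $K$ does not depend on $\beta$. For $0<t\le1/2$, Taylor's theorem gives

$$
\epsilon\ge\phi(-t)-\phi(0)\ge-t\Lambda_n(\beta)-Kt^2/2.
$$

Thus, $\sup_{G^c}\Lambda_n\ge-\epsilon/t-Kt/2$. Let $\epsilon\to0$ and then $t\to0$.

Finally, for $\beta\notin G_\alpha$, choose $t\in(0,1]$ such that $\beta_t=\beta_0+t(\beta-\beta_0)\in H$. Concavity of $L_n$ gives $\Lambda_n(\beta_t)\ge t\Lambda_n(\beta)\ge\min\{\Lambda_n(\beta),0\}$. This proves the second claim. ∎

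For a fixed $\beta$, identity (5) gives $\mathrm E\,e^{\Lambda_n(\beta)}=\exp\{-\sum_bn_bR_b(\beta)\}$. The next lemma moves a supremum inside this expectation at only polynomial cost. It is the main step of the paper.

**Lemma A.2.** *Let $A\subseteq\Re^d$ be an affine subspace of dimension $k\le\min_bn_b$. Let $G$ be an open convex set, possibly empty, such that $B=A\setminus G$ is nonempty. Then*

$$
\mathrm E\sup_{\beta\in B}e^{\Lambda_n(\beta)}\le C_{n,k}\,e^{-\kappa},
\qquad\text{where }\ \kappa=\inf_{\beta\in B}\sum_b(n_b-k)R_b(\beta).
$$

*Proof.* The case $k=0$ is the identity just noted, so let $k\ge1$. By monotone convergence, it suffices to bound the supremum over $B\cap\Sigma$, where $\Sigma$ is any $k$-dimensional simplex in $A$ that meets $B$.

*Step 1: Random slabs.* Let $Y_i'$ be fair Bernoulli variables and $U_i$ be uniform on $(0,1)$, all independent of one another and of the predictors. Summing over the labels and using (5),

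$$
\mathrm E\sup_{\beta\in B\cap\Sigma}e^{\Lambda_n(\beta)}=2^n\,\mathrm E\sup_{\beta\in B\cap\Sigma}\prod_{i=1}^nf_\beta(X_i,Y_i'). \tag{6}
$$

Define $W_i=\{\beta:f_\beta(X_i,Y_i')\ge U_i\}$. These random sets are independent. For fixed $\beta$ and an observation $i$ in batch $b$,

$$
\Pr\{\beta\in W_i\}=\mathrm Ef_\beta(X_i,Y_i')=\tfrac12e^{-R_b(\beta)}. \tag{7}
$$

With $q=g(x,\beta)$, we have

$$
\log f_\beta(x,y)=y\log q+(1-y)\log(1-q)-D(q\,\|\,g(x,\beta_0)).
$$

This is concave in $q$, and $q$ is a continuous increasing function of $\beta^\top x$. Hence $W_i=\{\beta:\beta^\top X_i\in J_i\}$ for a closed interval $J_i$, which may be empty or unbounded. The interval depends only on $(X_i,Y_i',U_i)$.

*Step 2: Vertices.* Consider the following $2n+k+1$ equations on $A$. Two equations for each $i$ set $\beta^\top X_i$ equal to an endpoint of $J_i$. The remaining $k+1$ describe the facets of $\Sigma$.

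For a set $\tau$ of $k$ equations, let $N(\tau)$ be the set of observations involved, so that $|N(\tau)|\le k$. Let $v_\tau$ be the solution of these equations in $A$. We leave it undefined unless the relevant endpoints exist and are finite and the solution is unique. Define the event

$$
\mathcal V_\tau=\{v_\tau\text{ is defined},\ v_\tau\in B,\ \text{and } v_\tau\in W_i\text{ for all }i\notin N(\tau)\}.
$$

Suppose that some $\beta\in B\cap\Sigma$ lies in every $W_i$. The polytope $\Sigma\cap\bigcap_iW_i$ is then not contained in $G$. Because $G$ is convex, one of the vertices of this polytope is outside $G$, and so lies in $B$. Every vertex is the unique solution in $A$ of $k$ active constraints. Therefore, some $\mathcal V_\tau$ occurs.

Let $\mathcal H$ be the $\sigma$-field generated by all the $(X_i,Y_i')$. For each fixed $\beta\in B\cap\Sigma$, we have shown that

$$
\prod_if_\beta(X_i,Y_i')=\Pr\Big\{\beta\in\bigcap_iW_i\ \Big|\ \mathcal H\Big\}\le\sum_\tau\Pr\{\mathcal V_\tau\mid\mathcal H\}.
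$$

The right side does not depend on $\beta$. Hence (6) is at most $2^n\sum_\tau\Pr\{\mathcal V_\tau\}$.

*Step 3: Independence.* Condition on $(X_i,Y_i',U_i)$ for $i\in N(\tau)$. This fixes $v_\tau$ and leaves the other sets $W_i$ independent. At least $n-k$ observations remain, including at least $n_b-k$ from batch $b$. By (7),

$$
\Pr\{\mathcal V_\tau\}\le2^{-(n-k)}e^{-\kappa}.
$$

There are $\binom{2n+k+1}{k}$ choices of $\tau$, which gives the result. ∎

The last lemma is the standard change-of-measure argument.

**Lemma A.3.** *Let $Q$ be a law under which the observations remain independent and the law $P_b$ of each observation in batch $b$ is replaced by an equivalent law $Q_b$. Let $\ell_b=\log(dQ_b/dP_b)$, and suppose that $K_b=\mathrm E_{Q_b}\ell_b<\infty$. If $Q(\mathcal A_n)\to1$, then*

$$
\limsup_{n\to\infty}-\frac1n\log\Pr\{\mathcal A_n\}\le\sum_bw_bK_b.
$$

*Proof.* We always have $\mathrm E_{Q_b}\ell_b^-=\mathrm E_{P_b}[e^{\ell_b}\ell_b^-]\le1$, so $K_b$ is well defined. Since $K_b<\infty$, $\ell_b$ is integrable. Let $\ell$ be the total log-likelihood ratio and $K=\sum_bw_bK_b$. By the law of large numbers, $\ell/n\to K$ in $Q$-probability. For each $\epsilon>0$,

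$$
\Pr\{\mathcal A_n\}\ge e^{-n(K+\epsilon)}\,Q\big(\mathcal A_n\cap\{\ell\le n(K+\epsilon)\}\big),
$$

and the last factor tends to one. ∎

### A.3. Proofs of Theorems 1, 2, 4, and 5

Positivity and finiteness of the exponents follow from (4).

*Upper bounds.* Let $G\subsetneq\Re^d$ be an open convex set containing $\beta_0$. Apply Lemma A.1, Markov's inequality, and Lemma A.2 with $A=\Re^d$. This gives

$$
\Pr\{\mathcal D_n(G)\}\le e^{n\lambda_n\|\beta_0\|_1}C_{n,d}\exp\Big\{-\inf_{G^c}\sum_b(n_b-d)R_b\Big\}. \tag{8}
$$

The event $\{|\hat p-p|>\delta\}$ implies $\mathcal D_n(G)$ for the set $G$ specified in Theorem 1, because a maximizing sequence then has a subsequence outside $G$.

If $\hat I\ne I$, then $\hat p$ equals $\alpha$ or lies on the wrong side of it. There is thus a maximizing sequence whose distance to $G_\alpha^c$ tends to zero. Because $F_n$ is Lipschitz, the projection of this sequence onto $G_\alpha^c$ is also maximizing. Hence $\{\hat I\ne I\}\subseteq\mathcal D_n(G_\alpha)$. The second part of Lemma A.1, and Lemma A.2 with $A=H$ and $G=\emptyset$, give

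$$
\Pr\{\hat I\ne I\}\le e^{n\lambda_n\|\beta_0\|_1}C_{n,d-1}\exp\Big\{-\inf_H\sum_b(n_b-d+1)R_b\Big\}. \tag{9}
$$

With one batch, (8) and (9) are the finite-sample bounds of Theorems 1, 2, and 4.

From now on, let $\lambda_n\to0$. For fixed $k$, we have $\sum_b(n_b-k)R_b\ge n\rho_nR_w$, where $\rho_n=\min_b(n_b-k)/(nw_b)\to1$. Thus, the lower limits of $-n^{-1}\log\Pr\{\cdot\}$ are at least the claimed exponents.

*Lower bounds.* Fix any $\beta$. For each batch, define

$$
Q_b(dx,y)=e^{R_b(\beta)-h_\beta(x)}\mu_b(dx)\,P_\beta(y\mid x). \tag{10}
$$

This is a probability law. By (5), $\ell_b=R_b(\beta)+\xi_\beta$. Under $Q_b$, the conditional mean of $\xi_\beta$ given $X$ is zero. Because $\ell_b^-$ is integrable, conditioning on $X$ gives $K_b=R_b(\beta)$.

Under $Q$, the logistic model holds with coefficient $\beta$. The predictor distributions are equivalent to the original ones, so Assumption 2 is preserved. Let $O$ be any open ball centered at $\beta$. Applying (4) and (8) under $Q$ shows that $Q(\mathcal D_n(O))\to0$. Lemma A.3 then gives

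$$
\limsup_{n\to\infty}-\frac1n\log\Pr\{\mathcal D_n(O)^c\}\le R_w(\beta). \tag{11}
$$

Now take $\beta\notin\bar G$, and choose $O$ so that $\bar O\cap\bar G=\emptyset$. On $\mathcal D_n(O)^c$, every maximizing sequence eventually lies in $O$, so $\mathcal D_n(G)$ occurs. For the set $G$ associated with $\delta$, we also have $|\hat p-p|>\delta$. For $G=G_\alpha$, we have $\hat I\ne I$.

By (11), the upper limit of $-n^{-1}\log\Pr\{\cdot\}$ for each of these events is at most $\inf_{\beta\notin\bar G}R_w(\beta)$. Because $G$ is open and convex, $G^c$ is the closure of $(\bar G)^c$. By continuity, this infimum equals $\inf_{G^c}R_w$, and all the limits follow. ∎

### A.4. Proof of Theorem 3

Take $\beta\notin\bar G_\alpha$ and the law $Q$ in (10), with one batch. This law satisfies the conditions of Theorem 2, and its correct label is $1-I$. Consistency implies that $Q\{\tilde I_n\ne I\}\to1$. By Lemma A.3, the upper limit in the theorem is at most $R(\beta)$. Taking the infimum over $\beta$ gives $c^*$. ∎

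### A.5. Proof of Proposition 1

Let $\beta_0=0$, $x_r=(1,0,\dots,0)^\top$, and $\alpha>1/2$. Let $X$ consist of a one followed by $d-1$ independent standard normal variables. The labels are then independent fair coins. Almost surely, every $d$ of the vectors $x_r,X_1,\dots,X_n$ are linearly independent.

We use the counting theorem of Cover (1965). For $N\ge d$ vectors $z_i\in\Re^d$, every $d$ of which are linearly independent, the number of sign patterns $(\operatorname{sign}v^\top z_i)_{i\le N}$ without zeros is

$$
K(N)=2\sum_{j=0}^{d-1}\binom{N-1}{j}.
$$

Consider the strictly separable labelings of $X_1,\dots,X_n$. Let $N_+$ count those for which every strictly separating $v$ has $v^\top x_r>0$. By symmetry, the same number force $v^\top x_r<0$. The remaining $N_0$ allow both signs, because their separating cones are open. Thus, $K(n)=2N_++N_0$ and $K(n+1)=2N_++2N_0$. Pascal's identity gives $N_+=\binom{n-1}{d-1}$.

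For a labeling counted by $N_+$, let $Z_i=(2Y_i-1)X_i$. By Farkas' lemma, $x_r$ is a nonzero, nonnegative combination of the $Z_i$. Along every maximizing sequence, $L_n\to0$, so $\beta^\top Z_i\to\infty$ for all $i$. Hence $\hat p=1$, which is an error. Therefore,

$$
\Pr\{\hat I\ne I\}\ge2^{-n}\binom{n-1}{d-1}\quad\text{for every }\alpha\in(1/2,1).
$$

Suppose that $\|\beta\|\to\infty$ and $\beta/\|\beta\|\to v$. Because $v^\top X\ne0$ almost surely, $h_\beta(X)\to\log2$ almost surely, and so $R(\beta)\to\log2$. Compactness of the unit sphere shows that $R(\beta)\to\log2$ whenever $\|\beta\|\to\infty$. The distance from the origin to $H$ diverges as $\alpha\to1$, so $c^*\to\log2$. The claim follows by letting $\alpha\to1$. ∎

### A.6. Proof of Theorem 6

We use the reverse-submartingale technique for convex functionals of empirical measures; see Manole and Ramdas (2023). For $m\ge n$, let

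$$
M_m=\sup_{\beta\in H}\exp\{n\Lambda_m(\beta)/m\}.
$$

Let $\mathcal G_m$ be generated by the symmetric functions of the first $m$ observations and by all later observations. These $\sigma$-fields decrease with $m$.

The mean $\Lambda_{m+1}/(m+1)$ is the average of its $m+1$ leave-one-out versions. Convexity and exchangeability therefore give $M_{m+1}\le\mathrm E[M_m\mid\mathcal G_{m+1}]$. For each $N>n$, the sequence $M_N,M_{N-1},\dots,M_n$ is thus a nonnegative submartingale. Doob's inequality, followed by $N\to\infty$, yields

$$
\Pr\{M_m\ge t\text{ for some }m\ge n\}\le\mathrm EM_n/t\qquad(t>0).
$$

By Section A.3 and Lemma A.1, an error at sample size $m$ implies $M_m\ge e^{-n\lambda\|\beta_0\|_1}$. Lemma A.2 gives $\mathrm EM_n\le C_{n,d-1}e^{-(n-d+1)c^*}$, which completes the proof. ∎

### A.7. Proof of Theorem 7

(i) Apply Theorem 5 with the cells as batches, for which $R_w=R_{\mathcal P}$. Conditional Jensen's inequality shows that $R_{\mathcal P}$ increases under refinement and that $R(\beta)\le R_{\mathcal P}(\beta)\le\mathrm Eh_\beta(X)$.

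(ii) We first show that every sequence $\beta_j$ has a subsequence along which $\beta_j^\top x$ converges in $[-\infty,\infty]$ for every $x$. This known fact underlies the compactification studied by Dudík et al. (2022). It is clear for bounded sequences. Otherwise, pass to a subsequence with $\|\beta_j\|\to\infty$ and $\beta_j/\|\beta_j\|\to v$. Convergence then holds whenever $v^\top x\ne0$. On $v^\perp$, apply induction on the dimension to the projections of the $\beta_j$.

Let $c_\infty=\lim_jc_{\mathcal P_j}\le\bar c$. Choose $\beta_j\in H$ with $R_{\mathcal P_j}(\beta_j)\le c_\infty+1/j$, and pass to a subsequence as above. Then $h_{\beta_j}$ converges pointwise to a function $h_\infty$. Moreover,

$$
0\le h_\beta(x)\le\log2+|\beta_0^\top x|\quad\text{for all }\beta\text{ and }x. \tag{12}
$$

Fix $l$. For $j\ge l$, we have $R_{\mathcal P_l}(\beta_j)\le c_\infty+1/j$. Bounded convergence on each cell of $\mathcal P_l$ gives

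$$
\mathrm E\Big[-\log\mathrm E\big(e^{-h_\infty(X)}\mid\mathcal P_l\big)\Big]\le c_\infty.
$$

Letting $l\to\infty$, martingale convergence and Fatou's lemma give $\mathrm Eh_\infty(X)\le c_\infty$. By (12) and dominated convergence, $\mathrm Eh_\infty(X)=\lim_j\mathrm Eh_{\beta_j}(X)\ge\bar c$. Hence $c_\infty=\bar c$.

(iii) Take $\beta\notin\bar G_\alpha$. Let $Q$ keep the sampling scheme for the predictors and generate the labels from $\beta$. Then $\sum_bw_bK_b=\mathrm Eh_\beta(X)$, which is finite and continuous in $\beta$ by (12). Under $Q$, a consistent classifier reports $1-I$ with probability tending to one. Lemma A.3 bounds its exponent by $\mathrm Eh_\beta(X)$. Letting $\beta$ approach any point of $H$ and taking the infimum gives $\bar c$. ∎

## References

Arcones MA (2006) Large deviations for M-estimators. *Ann. Inst. Statist. Math.* 58(1):21–52.

Bahadur RR (1967) Rates of convergence of estimates and test statistics. *Ann. Math. Statist.* 38(2):303–324.

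Broadie M, Du Y, Moallemi CC (2015) Risk estimation via regression. *Oper. Res.* 63(5):1077–1097.

Calafiore GC, Campi MC (2006) The scenario approach to robust control design. *IEEE Trans. Automatic Control* 51(5):742–753.

Chardon H, Lerasle M, Mourtada J (2024) Finite-sample performance of the maximum likelihood estimator in logistic regression. Preprint, arXiv:2411.02137.

Chardon H, Pathak R, Zhivotovskiy N (2026) Beyond modern asymptotics for log-likelihood ratios in logistic regression. Preprint, arXiv:2608.02507.

Clarkson KL, Shor PW (1989) Applications of random sampling in computational geometry, II. *Discrete Comput. Geometry* 4:387–421.

Cover TM (1965) Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Comput.* EC-14(3):326–334.

Dudík M, Schapire RE, Telgarsky M (2022) Convex analysis at infinity: An introduction to astral space. Preprint, arXiv:2205.03260.

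Gordy MB, Juneja S (2010) Nested simulation in portfolio risk measurement. *Management Sci.* 56(10):1833–1848.

Jiang G, Hong LJ, Nelson BL (2019) Online risk monitoring using offline simulation. *INFORMS J. Comput.*, https://doi.org/10.1287/ijoc.2019.0892.

Joutard C (2004) Large deviations for M-estimators. *Math. Methods Statist.* 13(2).

Kester ADM, Kallenberg WCM (1986) Large deviations of estimators. *Ann. Statist.* 14(2):648–664.

Manole T, Ramdas A (2023) Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inform. Theory* 69(7):4641–4658.

Nelson BL (2016) 'Some tactical problems in digital simulation' for the next 10 years. *J. Simulation* 10(1):2–11.

Qian J, Rakhlin A, Zhivotovskiy N (2024) Refined risk bounds for unbounded losses via transductive priors. Preprint, arXiv:2410.21621.

Shtarkov YM (1987) Universal sequential coding of single messages. *Problems Inform. Transmission* 23(3):175–186.

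Wong WH, Shen X (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23(2):339–362.
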